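\documentclass{scrartcl}
\usepackage{amssymb, amsmath, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Cm}{\overline{\mathbb{C}_-}}
\newcommand{\db}{\bar\partial}

\title{Sharp Bounds on Strong Feasibility in the\\ $H_\infty$ State Feedback Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waki and Sebe showed that the dual of the linear matrix inequality (LMI) problem for $H_\infty$ state feedback, with independent control inputs, is strongly feasible exactly when the control feedthrough has full column rank and no invariant zero lies in the closed left half-plane. We find the quantitative form of this theorem. Consider real plants of order $n$ whose system matrix has norm at most one and is at distance at least $\delta\le 1/8$, under complex perturbations, from violating their criterion. In the worst case, the least condition number of a strictly feasible dual point lies between $(1+c/(n\delta^2))^n$ and $(1+C/(n\delta^2))^n$, with absolute constants $c,C>0$. Over all orders and all numbers of inputs and outputs, the worst case is $\exp((c_*+o(1))/\delta^2)$ as $\delta\to0$, where $c_*=1.6057\ldots$ is given in closed form by Catalan's constant. For real perturbations the worst case is still $\exp(\Theta(\delta^{-2}))$. The lower bounds come from plants that have no invariant zeros at all.
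\end{abstract}

\section{Introduction}

Interior-point methods for the LMI problems of $H_\infty$ control rely on strong feasibility of both the problem and its dual. For state feedback, Waki and Sebe \cite{WS16} translated this requirement into system-theoretic terms by facial reduction. When the control inputs are independent, the dual is strongly feasible if and only if $D_{12}$ has full column rank and the plant has no invariant zero in the closed left half-plane. They closed their paper by observing that numerical trouble also occurs for plants without invariant zeros.

Their criterion says whether a positive definite dual solution exists. It does not say whether such a solution can be told apart from a singular one in finite precision. The aim of this paper is to determine how well conditioned a dual solution one can guarantee when the criterion holds with a margin.

Let $M$ be the system matrix, scaled so that $\|M\|\le1$. Let $\dist(M)$ be the norm of the smallest complex perturbation that violates the criterion, and let $\kappa(M)$ be the least condition number of a strictly feasible dual point. Write $\kappa^*(n,\delta)$ for the supremum of $\kappa(M)$ over real plants of order $n$ with $\|M\|\le1$ and $\dist(M)\ge\delta$, the numbers of inputs and outputs being arbitrary. Our main result, Theorem \ref{thm:sharp}, states that
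\begin{equation}\label{law}
\Bigl(1+\frac{1}{80\,n\delta^2}\Bigr)^n\le\kappa^*(n,\delta)\le\Bigl(1+\frac{30000}{n\delta^2}\Bigr)^n\qquad(n\ge1,\ 0<\delta\le1/8),
\end{equation}
and that
\begin{equation}\label{limit}
\lim_{\delta\to0}\ \delta^2\log\sup_n\kappa^*(n,\delta)=c_*:=\frac{8\,\mathrm{Cat}+4}{\pi}-2=1.6057\ldots,
\end{equation}
where $\mathrm{Cat}=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$ is Catalan's constant. Thus the worst case has exact order $\delta^{-2n}$ for fixed $n$. For fixed $\delta$ it is bounded independently of all dimensions, but the bound is exponential in $\delta^{-2}$.

The upper bounds and a converse inequality form Theorem \ref{thm:upper}, which contains the criterion of \cite{WS16}. The lower bounds show that the dual can be extremely close to losing strong feasibility although no nearby plant has an invariant zero. Example \ref{ex} is a stable plant of order $25$ with $\dist(M)\ge1/40$ for which every dual feasible matrix has an eigenvalue below $10^{-24}$.

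\subsection{Literature related to this topic}

The use of semidefinite duality in linear systems theory was developed in \cite{BV03}. The analysis of \cite{WS16} was carried over to output feedback in \cite{WS20} and used for single-input single-output problems in \cite{WES19}. In \cite{SW16} the minimal face and the optimal value are studied under perturbations of a problem that is not strongly feasible. These works concern the presence or absence of strong feasibility and its consequences. We know of no earlier determination of the conditioning of the dual in terms of the plant.

Our distance is the analogue of the distance to uncontrollability \cite{E84}. The closest quantitative results we know for that distance are in \cite{TP21}. There the inverse of a discrete-time controllability Gramian is bounded by a power of $1/\delta$ whose exponent grows with the controllability index. That paper also gives chains of states with $\delta$ of order $1/n$ along which the excitation decays exponentially in $n$, which corresponds to growth $\exp(c/\delta)$. Our first family of examples is also a chain, but its weights are those of the creation operator on the Bargmann--Fock space \cite{B61}. They raise $\delta$ to order $n^{-1/2}$.

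Our upper bound uses an idea from the corona problem. Treil and Wick \cite[Theorem 0.6]{TW09} bound an analytic left inverse of an operator function through the Green potential of $\|\partial\Pi\|^2$, where $\Pi$ is the projection associated with its range. The first case of Proposition \ref{prop:traj} is a variant of their theorem for pencils. If the potential is at most $t$, their bound grows like $te^t$. We need, and prove directly, a bound with exponential factor $e^{t/2}$ and a refinement that depends on $n$.

The paper is organized as follows. Section \ref{sec:pre} fixes the problem and the quantities to be compared. Section \ref{sec:upper} gives the bounds valid for every plant, and Section \ref{sec:lower} shows that they are sharp. Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notation and symbols}

$\C_-$ is the open left half-plane and $\D$ is the open unit disc. We write $\mathbb S^n_+$ for the real positive semidefinite matrices, $\He(X)=X+X^T$ and $X\bullet Y=\tr(XY^T)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\cond(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$ for $X\succ0$. The measure $\alpha$ is planar Lebesgue measure divided by $\pi$. The operator $\partial\db$ is one quarter of the Laplacian, taken in the sense of distributions. Thus $\partial\db\int\log|z-w|^2f(w)\,d\alpha(w)=f(z)$.

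\section{Preliminary}\label{sec:pre}

\subsection{The LMI problem and its dual}

Consider the real plant
\[
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,
\]
where $x,w,u,z$ have positive dimensions $n,m_1,m_2,p_1$. The LMI problem for $H_\infty$ state feedback is
\begin{equation}\label{primal}
\inf_{\gamma,X,Y}\left\{\gamma:\ X\succeq0,\
\begin{pmatrix}\He(AX+B_2Y)&*&*\\ C_1X+D_{12}Y&-\gamma I&*\\ B_1^T&D_{11}^T&-\gamma I\end{pmatrix}\preceq0\right\},
\end{equation}
where the blocks $*$ are determined by symmetry. Its dual is
\begin{equation}\label{dual}
\left\{\begin{array}{cl}
\sup&2(B_1^T\bullet Z_{31}+D_{11}^T\bullet Z_{32})\\
\mbox{sub. to}&\tr Z_{22}+\tr Z_{33}=1,\quad B_2^TZ_{11}+D_{12}^TZ_{21}=0,\\
&W:=\He(A^TZ_{11}+C_1^TZ_{21})\in\mathbb S^n_+,\quad Z=(Z_{ij})_{i,j=1}^3\in\mathbb S^{n+p_1+m_1}_+.
\end{array}\right.
\end{equation}
A feasible point is \emph{strictly feasible} if $Z\succ0$ and $W\succ0$. Problem \eqref{dual} is \emph{strongly feasible} if it has such a point. Put
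\[
M=\begin{pmatrix}A&B_2\\C_1&D_{12}\end{pmatrix},\qquad E=\begin{pmatrix}I_n&0\\0&0\end{pmatrix}\in\R^{(n+p_1)\times(n+m_2)}.
\]
A number $\lambda\in\C$ is an \emph{invariant zero} if $M-\lambda E$ has a nonzero kernel.

\begin{theorem}[{\cite[Theorem 3.5]{WS16}}]\label{thm:WS}
Let $(B_2^T,D_{12}^T)^T$ have full column rank. Then \eqref{dual} is strongly feasible if and only if $D_{12}$ has full column rank and there is no invariant zero in $\Cm$.
\end{theorem}

Our proofs do not use this theorem.

\subsection{Condition number of the dual and distance of the plant}

Define
\[
\kappa(M)=\inf\{\cond(\Diag(Z,W)):Z\mbox{ is strictly feasible for \eqref{dual}}\},
\]
with $\inf\emptyset=\infty$. The trace constraint gives $\lambda_{\max}(Z)\ge1/(p_1+m_1)$. So an upper bound on $\kappa(M)$ is also a lower bound on the smallest eigenvalue that a feasible point can achieve.

Let $P$ be the leading block of $Z$ of order $n+p_1$. The matrix equation in \eqref{dual} and the definition of $W$ together read
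\begin{equation}\label{lyap}
\He(M^TPE)=\Diag(W,0).
\end{equation}
Hence every feasible point satisfies
\begin{equation}\label{diss}
2\re\,(Mv)^*P(Ev)=x^*Wx\ge0\qquad\mbox{for all }v=(x,u)\in\C^{n+m_2}.
\end{equation}
Moreover, $\kappa(M)$ is the infimum of $\cond(\Diag(P,W))$ over positive definite solutions of \eqref{lyap}. Indeed, passing to a principal submatrix does not increase the condition number, and for any such solution a positive multiple of $\Diag(P,\lambda_{\min}(P)I_{m_1})$ is feasible.

Next define
\[
\dist(M)=\inf\{\|(M-\lambda E)v\|:\lambda\in\Cm,\ v\in\C^{n+m_2},\ \|v\|=1\}.
\]
This number is zero exactly when the criterion of Theorem \ref{thm:WS} fails. To see this, suppose that the residual tends to zero along a sequence. If $\lambda$ has a bounded subsequence, we obtain an invariant zero. Otherwise $x\to0$, and we obtain a unit vector $u$ with $D_{12}u=0$. Conversely, if $D_{12}u=0$, take $v=(B_2u/\lambda,u)$ and let $\lambda\to-\infty$.

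The function $\dist$ is $1$-Lipschitz, and for a unit vector $v$ the perturbation $-(M-\lambda E)vv^*$ makes $\lambda$ an invariant zero. Therefore $\dist(M)$ is the distance from $M$ to the complex matrices that violate the criterion. Its real counterpart is
\[
\dist_\R(M)=\inf\{\|\Delta\|:\Delta\mbox{ real},\ \dist(M+\Delta)=0\}\ge\dist(M).
\]
Multiplying $M$ by a positive number rescales $W$ and leaves the set of feasible $Z$ unchanged. We fix the scale by assuming $\|M\|\le1$. Then $\dist(M)\le1$.

\subsection{A potential on the left half-plane}

For $w,\lambda\in\C$ put
\[
\rho(w)=\frac1{\max(1,|w|)},\qquad\chi(w,\lambda)=\rho(w)\rho(\lambda)|w-\lambda|.
\]
The function $\chi$ extends continuously to pairs of points of the Riemann sphere. It vanishes only on the diagonal, and $\chi(1/w,1/\lambda)=\chi(w,\lambda)$. The measure $\rho^4d\alpha$ is invariant under $w\mapsto1/w$ and $w\mapsto\bar w$. Its restriction $\mu$ to $\C_-$ is a probability measure. Let
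\begin{equation}\label{pot}
\varphi(w)=\int\log\chi(w,\lambda)^2\,d\mu(\lambda),\qquad
\mathcal G(w)=\varphi(-\bar w)-\varphi(w)=\int\log\Bigl|\frac{w+\bar\lambda}{w-\lambda}\Bigr|^2d\mu(\lambda).
\end{equation}
Since $\mu$ has a bounded density and $\varphi(1/w)=\varphi(\bar w)=\varphi(w)$, both functions are continuous on the sphere. On $\C_-$, the function $\mathcal G$ is the Green potential of $\mu$. The next lemma is proved in Appendix \ref{app:const}.

\begin{lemma}\label{lem:const}
We have $\max_{\Cm}\mathcal G=\mathcal G(-1)=c_*$, with $c_*$ as in \eqref{limit}.
\end{lemma}

\section{Bounds on the condition number of the dual problem}\label{sec:upper}

\subsection{Reduction to a pencil on the disc}

In this subsection and in Propositions \ref{prop:traj} and \ref{prop:point}, we assume $\|M\|\le1$ and $\dist(M)>0$. Let the columns of $N$ be an orthonormal basis of $\ker(B_2^T,D_{12}^T)$. Define $\hat A$ and $\hat E$ by $N^TM=(\hat A,0)$ and $N^TE=(\hat E,0)$, and put
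\[
F=\hat A+\hat E,\qquad G=\hat A-\hat E,\qquad\Phi(z)=F-zG.
\]
Then $\|\hat A\|,\|\hat E\|\le1$ and $\|G\|\le2$. The map $\lambda=(z+1)/(z-1)$ sends $\D$ onto $\C_-$, and $\Phi(z)=(1-z)(\hat A-\lambda\hat E)$. Let $\ell(z)=\max(|1-z|,|1+z|)$, so that $1\le\ell\le2$ on $\overline\D$. Call $\eta\in(0,1]$ \emph{admissible} if
\begin{equation}\label{eta}
\|\Phi(z)x\|\ge\eta\,\ell(z)\|x\|\qquad(z\in\overline\D,\ x\in\C^n).
\end{equation}

With $\delta=\dist(M)$, the number $\eta=\delta/(1+\delta)$ is admissible. Indeed, given $x$ and $z\ne1$, choose $u$ to minimize the norm of $r=(M-\lambda E)v$, where $v=(x,u)$. Then
\begin{equation}\label{elim}
\|r\|=\frac{\|\Phi(z)x\|}{|1-z|},\qquad\|x\|\le\frac{\|r\|}\delta,\qquad|\lambda|\|x\|\le\|Mv\|+\|r\|\le\Bigl(1+\frac1\delta\Bigr)\|r\|.
\end{equation}
Since $|1-z|\max(1,|\lambda|)=\ell(z)$, we get \eqref{eta} for $z\ne1$, and for $z=1$ by continuity.

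On $\overline\D$ define
\[
\Phi^+=(\Phi^*\Phi)^{-1}\Phi^*,\qquad\Pi=I-\Phi\Phi^+,\qquad\beta=\Pi G\Phi^+.
\]
Let $\nu$ be the measure $\|\beta\|^2d\alpha$ on $\D$. Its Green potential is
\[
U(z)=\int_\D\log\frac1{|b_w(z)|^2}\,d\nu(w),\qquad b_w(z)=\frac{z-w}{1-\bar wz}.
\]
It is continuous on $\overline\D$, vanishes on the unit circle, and satisfies $\partial\db U=-\|\beta\|^2$. Put $U_{\max}=\max U$. The following proposition is proved in Appendix \ref{app:curv}.

\begin{proposition}\label{prop:curv}
For every admissible $\eta$,
\[
\|\beta(z)\|\le\frac2{\eta\,\ell(z)^2},\qquad\nu(\D)\le\min(n,\eta^{-2}),\qquad U_{\max}\le c_*\eta^{-2}.
\]
\end{proposition}

\subsection{From approximate certificates to a dual solution}

In \cite{WS16}, an exact certificate of facial reduction is factored to produce an invariant zero. We need to exclude approximate certificates. Such a certificate produces decaying sequences that nearly satisfy $Fx_j=Gx_{j+1}$. The next proposition, proved in Appendix \ref{app:traj}, bounds these sequences.

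\begin{proposition}\label{prop:traj}
Let $\eta$ be admissible. Let $\Gamma>0$ be given by
\[
\Gamma^2=4\eta^{-4}e^{U_{\max}},\qquad\mbox{or, if $n\le4\eta^{-2}$, by}\qquad\Gamma^2=2n^2\Bigl(\frac{4e}{n\eta^2}\Bigr)^n.
\]
In either case $\Gamma\ge1/\eta$, and
\begin{equation}\label{traj}
\sum_{j\ge0}\|x_j\|^2\le\Gamma^2\sum_{j\ge0}\|Fx_j-Gx_{j+1}\|^2
\end{equation}
for every sequence $x_j=H\Omega^j\xi$ with $k\le n$, $H\in\C^{n\times k}$, $\xi\in\C^k$, and $\Omega\in\C^{k\times k}$ of spectral radius less than one.
\end{proposition}

A minimax argument turns \eqref{traj} into a dual solution. See Appendix \ref{app:point}.

\begin{proposition}\label{prop:point}
For $\eta$ and $\Gamma$ as in Proposition \ref{prop:traj}, we have $\kappa(M)\le\Gamma^2\min(60\eta^{-2},300n^2)$.
\end{proposition}

In particular, for every admissible $\eta$,
\begin{equation}\label{instance}
\kappa(M)\le240\,\eta^{-6}e^{U_{\max}}.
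\end{equation}
We now obtain the quantitative form of Theorem \ref{thm:WS}.

\begin{theorem}\label{thm:upper}
Let $\|M\|\le1$ and $\delta=\dist(M)$.
\begin{enumerate}
\item[(i)] If $\delta>0$, then \eqref{dual} is strongly feasible and
\[
\kappa(M)\le\min\left\{\Bigl(1+\frac{30000}{n\delta^2}\Bigr)^n,\ \ 240\Bigl(1+\frac1\delta\Bigr)^6\exp\Bigl(c_*\Bigl(1+\frac1\delta\Bigr)^2\Bigr)\right\}.
\]
\item[(ii)] Suppose that $(B_2^T,D_{12}^T)^T$ has full column rank, with smallest singular value $\sigma$. If \eqref{dual} is strongly feasible, then $\delta\ge\sigma/(9\kappa(M))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\eta=\delta/(1+\delta)\ge\delta/2$. The second bound follows from \eqref{instance} and Proposition \ref{prop:curv}. If $n\le4\eta^{-2}$, Proposition \ref{prop:point} gives
\[
\kappa(M)\le600n^4\Bigl(\frac{4e}{n\eta^2}\Bigr)^n\le\Bigl(\frac{9600e}{n\delta^2}\Bigr)^n,
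\]
because $600n^4\le600^n$. This implies the first bound, since $9600e<30000$.

Suppose $n>4\eta^{-2}$. Since $\eta^{-2}\ge4$ and $c_*<2$, the second bound is at most $e^{5/\eta^2}\le e^{20/\delta^2}$. The number $a=1/(n\delta^2)$ is at most $1/4$, so convexity gives $e^{20a}\le1+4(e^5-1)a\le1+600a$. Raising this to the power $n$ gives the first bound again.

(ii) Let \eqref{lyap} hold with $I\preceq P\preceq kI$ and $W\succeq I$. Take $\lambda\in\Cm$ and a unit vector $v=(x,u)$. Put $r=(M-\lambda E)v$, $\epsilon=\|r\|$ and $a=\|P^{1/2}Ev\|$. Then $\|x\|\le a\le\sqrt k\|x\|$. By \eqref{diss} and $\re\lambda\le0$,
\[
\|x\|^2\le2\sqrt k\,\epsilon a,\qquad\mbox{hence}\qquad\|x\|\le2k\epsilon.
\]
Equation \eqref{lyap} gives $E^TPM(0,u)=0$. Thus $\lambda a^2=(Ev)^*P(M(x,0)-r)$, and so $|\lambda|a\le\sqrt k(\|x\|+\epsilon)$. If $\|x\|\le\epsilon$, this gives $|\lambda|\|x\|\le2\sqrt k\epsilon$. If $\|x\|>\epsilon$, it gives $|\lambda|\|x\|^2\le2\sqrt k\epsilon|\lambda|a\le4k\epsilon\|x\|$. In both cases $|\lambda|\|x\|\le4k\epsilon$. Therefore
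\[
\sigma\|u\|\le\|M(0,u)\|=\|\lambda Ev+r-M(x,0)\|\le7k\epsilon.
\]
Since $\sigma\le1$, we get $1\le\|x\|+\|u\|\le9k\epsilon/\sigma$. Take the infimum over $\lambda$, $v$ and $k$.
\end{proof}

\subsection{The case of real perturbations}

The real distance can be larger than the complex one, so a lower bound on it is a weaker hypothesis. It still gives the same power of $\delta$ in the exponent. The proof is in Appendix \ref{app:real}.

\begin{theorem}\label{thm:real}
If $\|M\|\le1$ and $\delta=\dist_\R(M)>0$, then $\kappa(M)\le240\,(84/\delta^3)^6\exp(128\pi^2/\delta^2)$.
\end{theorem}

\section{Sharpness of the bounds}\label{sec:lower}

Both of our constructions use the same observation. Let $\langle\cdot,\cdot\rangle_P$ be a positive semidefinite Hermitian form on the polynomials in $w$ of degree at most $k$. Suppose that $\re\langle wp,p\rangle_P\ge0$ whenever $\deg p<k$. Then, for $\lambda\in\Cm$,
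\[
\|(w-\lambda)p\|_P^2-\|(w+\bar\lambda)p\|_P^2=-4\re\lambda\,\re\langle wp,p\rangle_P\ge0.
\]
Reflecting one root at a time, we obtain
\begin{equation}\label{reflect}
\Bigl\|\prod_{j=1}^k(w+\bar\lambda_j)\Bigr\|_P\le\Bigl\|\prod_{j=1}^k(w-\lambda_j)\Bigr\|_P\qquad(\lambda_1,\dots,\lambda_k\in\Cm).
\end{equation}

\subsection{An explicit plant for each order and distance}

\begin{proposition}\label{prop:fock}
Let $n\ge1$ and $0<\delta\le1/8$. There is a real plant of order $n$, with $A$ Hurwitz and $\|M\|\le1$, such that $\|(M-\lambda E)v\|\ge\delta\|v\|$ for all $\lambda\in\C$ and all $v$, and
\[
\kappa(M)\ge\Bigl(1+\frac1{80n\delta^2}\Bigr)^n.
\]
\end{proposition}

\begin{proof}
Put $h=2\delta$ and $k=\min(n,\lfloor1/(64\delta^2)\rfloor)$. Then $k\ge1$ and $h\sqrt k\le1/4$. Give the polynomials the inner product for which $e_j=(w+\frac14)^j/(h^j\sqrt{j!})$, $j\ge0$, are orthonormal. Then
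\[
we_j=-\tfrac14e_j+h\sqrt{j+1}\,e_{j+1}.
\]
Let $M_0=\binom AC$ be the $(k+1)\times k$ matrix of multiplication by $w$, from degree less than $k$ to degree at most $k$. The only eigenvalue of $A$ is $-1/4$, and $\|M_0\|\le1/2$.

The operator $Se_j=\sqrt{j+1}\,e_{j+1}$ satisfies $S^*S-SS^*=I$ on polynomials. Hence $\|(S-\zeta)p\|^2=\|(S^*-\bar\zeta)p\|^2+\|p\|^2$ for $\zeta\in\C$, and so $\|(w-\lambda)p\|\ge h\|p\|$ for every $\lambda\in\C$. If $k<n$, enlarge $(A,C)$ by a direct sum with $n-k$ copies of the scalar pair $(-1/4,h)$. This preserves the norm bound and the lower bound $h$.

Take any $B_2$ with $\|B_2\|\le1/2$, and put $C_1=\binom C0$ and $D_{12}=\binom0{I/2}$. Then $\|M\|^2\le1/4+1/2$. For $v=(x,u)$ write $r=(M-\lambda E)v=(r',u/2)$. We have $\|u\|\le2\|r\|$ and $h\|x\|\le\|r'\|+\|u\|/2\le\sqrt2\|r\|$. Thus $\|v\|^2\le(2h^{-2}+4)\|r\|^2\le\delta^{-2}\|r\|^2$.

Let $Z$ be feasible, and restrict $P$ to the span of $e_0,\dots,e_k$. By \eqref{diss} with $u=0$, inequality \eqref{reflect} applies and gives $\|(w-\frac14)^k\|_P\le\|(w+\frac14)^k\|_P$. In the original inner product, the binomial expansion of $((w+\frac14)-\frac12)^k$ gives
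\begin{equation}\label{laguerre}
L:=\frac{\|(w-\frac14)^k\|^2}{\|(w+\frac14)^k\|^2}=\sum_{j=0}^k\binom kj\frac{(16\delta^2)^{-j}}{j!}\ge\Bigl(1+\frac1{16k\delta^2}\Bigr)^k,
\end{equation}
where we used $j!\le k^j$. It follows that
\begin{equation}\label{absolute}
L\,\lambda_{\min}(Z)\le\|e_k\|_P^2\le\lambda_{\max}(Z),
\end{equation}
so $\kappa(M)\ge L$. This proves the claim if $k=n$. If $k<n$, then $k\ge1/(128\delta^2)$ and $16k\delta^2\le1/4$. Therefore $L\ge5^k\ge\exp(1/(80\delta^2))\ge(1+1/(80n\delta^2))^n$.
\end{proof}

\begin{example}\label{ex}\upshape
Take $n=25$ and $\delta=1/40$, with one control input and two outputs. The plant is stable, and no perturbation of $M$ of norm less than $1/40$ creates an invariant zero anywhere in $\C$. Problem \eqref{primal} is strongly feasible because the plant is stabilizable \cite[Theorem 3.3]{WS16}, and \eqref{dual} is strongly feasible by Theorem \ref{thm:upper}. The number $\|e_k\|_P^2$ in \eqref{absolute} is a diagonal entry of $Z_{22}$, so it is at most one. The last term of the sum in \eqref{laguerre} is $100^{25}/25!>10^{24}$. Hence $\lambda_{\min}(Z)<10^{-24}$ for every feasible $Z$.
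\end{example}

\subsection{Plants that attain the constant $c_*$}

The second construction replaces the Gaussian weight of the Fock space by a weight built from \eqref{pot}. In this subsection, norms of functions are taken in $L^2(\C,\rho^4d\alpha)$. For a polynomial $p$ of degree at most $n$, define the bounded function
\[
x_p=p\,\rho^ne^{-n\varphi/2}.
\]
The following lemma is proved in Appendix \ref{app:weight}.

\begin{lemma}\label{lem:weight}
\begin{enumerate}
\item[(i)] Let $\theta_n$ be the largest number such that $\|\chi(\cdot,\lambda)x_p\|\ge\theta_n\|x_p\|$ for all $\lambda\in\C$ and $\deg p\le n$. Then $\liminf_n n\theta_n^2\ge1$.
\item[(ii)] There are $\lambda_1,\lambda_2,\ldots\in\C_-$ such that $q_n=\prod_{j\le n}\rho(\lambda_j)(w-\lambda_j)$ and $\tilde q_n=\prod_{j\le n}\rho(\lambda_j)(w+\bar\lambda_j)$ satisfy
\[
\liminf_{n\to\infty}\frac1n\log\frac{\|x_{\tilde q_n}\|^2}{\|x_{q_n}\|^2}\ge c_*.
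\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:extremal}
For all large $n$ there is a real plant of order $n+1$, without invariant zeros, whose system matrix $M_n$ satisfies $\|M_n\|\le1$, such that
\[
\liminf_{n\to\infty}\sqrt n\,\dist(M_n)\ge1,\qquad\liminf_{n\to\infty}\frac1n\log\kappa(M_n)\ge c_*.
\]
\end{proposition}

\begin{proof}
Put $\tilde\rho=\sqrt{1-\rho^2}$ and
\[
\mathcal M(w)=\begin{pmatrix}w\rho&0\\0&1\end{pmatrix}\begin{pmatrix}\rho&-\tilde\rho\\\tilde\rho&\rho\end{pmatrix}.
\]
This matrix is unitary for $|w|\ge1$ and equals $\Diag(w,1)$ for $|w|\le1$. For $\deg p<n$ the function $u_p=-(\tilde\rho/\rho)x_p$ is bounded, and
\begin{equation}\label{shift}
\mathcal M\,(x_p,u_p)=(x_{wp},0).
\end{equation}
Consider the finite-dimensional spaces
\[
\mathcal X=\{x_p:\deg p\le n\},\qquad\mathcal U=\{u_p:\deg p<n\},\qquad\mathcal Y=(\mathcal X\oplus0)+\mathcal M(\mathcal X\oplus\mathcal U).
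\]
They are invariant under the conjugation $f(w)\mapsto\overline{f(\bar w)}$, which commutes with $\mathcal M$. Choose orthonormal bases consisting of functions fixed by this conjugation, and let the basis of $\mathcal Y$ begin with that of $\mathcal X\oplus0$. Let $M_n$ be the matrix of $\mathcal M:\mathcal X\oplus\mathcal U\to\mathcal Y$. It is real and has norm at most one. The matrix of $(x,u)\mapsto(x,0)$ is $E$.

Let $\lambda\in\C$, $v=(x,u)\in\mathcal X\oplus\mathcal U$, and $r=(r_1,r_2)=\mathcal Mv-\lambda(x,0)$. Pointwise,
\[
\rho\,r_1+w\rho\tilde\rho\,r_2=\rho\cdot(w-\lambda)\,x,\qquad\rho^2+|w\rho\tilde\rho|^2\le1.
\]
Hence $\|r\|\ge\|\chi(\cdot,\lambda)x\|/\rho(\lambda)\ge\theta_n\|x\|/\rho(\lambda)$. Also, pointwise,
\[
|v|\le|x|/\rho(\lambda)+|r|.
\]
For $|w|\ge1$ this holds because $|v|=|\mathcal Mv|\le|\lambda||x|+|r|$, and for $|w|\le1$ because $u=r_2$. Thus $\|v\|\le(1+1/\theta_n)\|r\|$. By Lemma \ref{lem:weight}(i), this excludes invariant zeros for large $n$ and proves the claim on $\dist(M_n)$.

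For a strictly feasible $Z$, let $\langle p,q\rangle_P$ be the value of the Hermitian form $P$ on $(x_p,0)$ and $(x_q,0)$. By \eqref{diss} and \eqref{shift}, inequality \eqref{reflect} applies with $k=n$. Therefore $\cond(P)\ge\|x_{\tilde q_n}\|^2/\|x_{q_n}\|^2$, and Lemma \ref{lem:weight}(ii) completes the proof.
\end{proof}

Combining the two constructions with Section \ref{sec:upper} gives the main result.

\begin{theorem}\label{thm:sharp}
Let $\kappa^*(n,\delta)$ be the supremum of $\kappa(M)$ over real plants of order $n$, with any numbers of inputs and outputs, such that $\|M\|\le1$ and $\dist(M)\ge\delta$.
\begin{enumerate}
\item[(i)] The bounds \eqref{law} hold for all $n\ge1$ and $0<\delta\le1/8$.
\item[(ii)] As $\delta\to0$, we have $\sup_n\kappa^*(n,\delta)=\exp((c_*+o(1))/\delta^2)$.
\item[(iii)] If $\dist$ is replaced by $\dist_\R$, the supremum in (ii) is $\exp(\Theta(\delta^{-2}))$ as $\delta\to0$.
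\end{enumerate}
\end{theorem}

\begin{proof}
The bounds in Theorems \ref{thm:upper}(i) and \ref{thm:real} decrease with $\delta$, so they give all the upper estimates. Proposition \ref{prop:fock} gives the lower estimate in (i). For (ii), fix $\epsilon\in(0,1)$ and put $n=\lfloor(1-\epsilon)\delta^{-2}\rfloor$. For small $\delta$, Proposition \ref{prop:extremal} gives $\dist(M_n)\ge\delta$ and $\delta^2\log\kappa(M_n)\ge(1-\epsilon)c_*-o(1)$. Let $\epsilon\to0$. The lower estimate in (iii) follows from (ii) and $\dist_\R\ge\dist$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For normalized plants, we determined how the margin $\delta$ in the criterion of Waki and Sebe controls the conditioning of the dual problem. The worst case has order $\delta^{-2n}$ at fixed order $n$, and it is $\exp((c_*+o(1))/\delta^2)$ over all dimensions. In particular, a moderate distance from plants with invariant zeros does not ensure a dual solution that is numerically positive definite.

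These results concern the feasible set of \eqref{dual}, not the error of a particular solver. We did not optimize the constants in \eqref{law}. We have also not determined the analogue of $c_*$ for real perturbations, or for fixed numbers of inputs and outputs; these numbers grow with $n$ in Proposition \ref{prop:extremal}.

\appendix

\section{Computation of the constant $c_*$}\label{app:const}

We prove Lemma \ref{lem:const} by the reflection (moving plane) method. Put $g(s,t)=\mathcal G(-e^{s+it})$ for $s\in\R$ and $|t|\le\pi/2$. This function is continuous, nonnegative, and even in each variable. It vanishes for $|t|=\pi/2$ and tends to zero as $|s|\to\infty$. Since $\partial\db\mathcal G=-\rho^4$ on $\C_-$, the Laplacian of $g$ is $-4e^{-2|s|}$.

For $0<a<\pi/4$, the function $g(s,2a-t)-g(s,t)$ is harmonic on $a<t<\pi/2$, nonnegative on the boundary, and tends to zero at infinity. It is therefore nonnegative, and $t=2a$ gives $g(s,0)\ge g(s,2a)$.

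For $a>0$, the function $g(2a-s,t)-g(s,t)$ is superharmonic on the half-strip $s>a$, because $|2a-s|\le s$ there. It vanishes on the boundary and at infinity, so it is nonnegative. Taking $s=2a$ gives $g(0,t)\ge g(2a,t)$. Hence the maximum of $g$ is $g(0,0)=\mathcal G(-1)$.

By invariance under inversion, and the expansion $\log|(1+w)/(1-w)|^2=4\re\sum_{k\text{ odd}}w^k/k$,
\[
\mathcal G(-1)=2\int_{|w|<1,\ \re w>0}\log\Bigl|\frac{1+w}{1-w}\Bigr|^2d\alpha=\frac{16}\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2(2j+3)}.
\]
Since $\frac1{k^2(k+2)}=\frac1{2k^2}-\frac1{4k}+\frac1{4(k+2)}$, the last sum is $\frac12\mathrm{Cat}-\frac\pi8+\frac14$. Thus $\mathcal G(-1)=c_*$.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:curv}}\label{app:curv}

From $\Pi\Phi=0$ we get $(1-z)\Pi G=-2\Pi\hat E$ and $(1+z)\Pi G=2\Pi\hat A$. Thus $\|\Pi G\|\le2/\ell$. By \eqref{eta}, $\|\Phi^+\|\le1/(\eta\ell)$. This proves the bound on $\beta$.

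For $\lambda(z)=(z+1)/(z-1)$ we have $\rho(\lambda(z))^4|\lambda'(z)|^2=4/\ell(z)^4$. So the image of $\nu$ under this map is at most $\eta^{-2}\mu$, and $\nu(\D)\le\eta^{-2}$. Conformal invariance of the Green function and Lemma \ref{lem:const} give $U(z)\le\eta^{-2}\mathcal G(\lambda(z))\le c_*\eta^{-2}$.

Differentiating the definitions, with $\partial\Phi=-G$ and $\db\Phi=0$, gives
\begin{equation}\label{deriv}
\partial\Pi=\beta,\qquad\db\Pi=\beta^*,\qquad\db\Phi^+=-\Phi^+\beta^*,\qquad\db\beta=\beta^*\beta-\beta\beta^*.
\end{equation}
Let $f=\log\det(\Phi^*\Phi)$. On $\D$ we have $\partial f=-\tr(\Phi^+G)$, hence $\partial\db f=\|\beta\|_F^2$. By the Cauchy--Binet formula, $e^f$ is a sum of squared moduli of polynomials of degree at most $n$. So $f$ is subharmonic on $\C$, and $f\le n\log|z|^2+O(1)$ at infinity. By Jensen's formula, the measure $\partial\db f\,d\alpha$ has total mass at most $n$. Therefore $\nu(\D)\le n$.

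\subsection{Proof of Proposition \ref{prop:traj}}\label{app:traj}

Let $\Lambda$ be the least constant such that $\int_\D e^U\|h\|^2d\alpha\le\Lambda\int_\D\|h\|^2d\alpha$ for all vector-valued holomorphic $h$. Steps 1 and 2 prove \eqref{traj} with
\begin{equation}\label{gamma0}
\Gamma_0=\eta^{-1}\bigl(1+\sqrt{\nu(\D)\Lambda}\bigr)
\end{equation}
in place of $\Gamma$. Step 3 estimates $\Lambda$.

\medskip\noindent\emph{Step 1: a subharmonic function.}
On the unit circle put
\[
f(z)=\sum_{j\ge0}x_jz^{-j-1},\qquad r(z)=\sum_{j\ge0}(Fx_j-Gx_{j+1})z^{-j-1},\qquad y=Gx_0.
\]
Then $\Phi f=r-y$. Write $\|\cdot\|_2$ for the $L^2$ norm with respect to normalized arc length. We must show $\|f\|_2\le\Gamma_0\|r\|_2$.

On $\overline\D$ let $q(z)=\|\Pi(z)y\|^2=y^*\Pi(z)y$. On the circle $\Pi y=\Pi r$, so $q\le\|r\|^2$ there. By \eqref{deriv} and $\beta=\Pi\beta$,
\[
\partial\db q=\|\beta y\|^2-\|\beta^*y\|^2,\qquad|\partial q|^2\le q\|\beta y\|^2,\qquad\|\beta^*y\|^2\le\|\beta\|^2q.
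\]
Hence $\partial\db\log(q+\epsilon)\ge-\|\beta\|^2$ for $\epsilon>0$. In other words, $\log(q+\epsilon)-U$ is subharmonic. Let $a$ be the outer function with $|a|^2=q+\epsilon$ on the circle. The maximum principle gives
\begin{equation}\label{major}
q\le e^U|a|^2\quad\mbox{on }\D,\qquad\mbox{and}\qquad\|a\|_2^2\le\|r\|_2^2+\epsilon.
\end{equation}

\medskip\noindent\emph{Step 2: Stokes' formula.}
The row function $\psi(z)=\sum_jx_j^*z^j$ is holomorphic near $\overline\D$. On the circle $f^*=z\psi$ and $f=\Phi^+r-\Phi^+y$. By Stokes' formula and \eqref{deriv}, the mean of $f^*\Phi^+y$ over the circle is
\[
\frac1{2\pi i}\oint\psi\Phi^+y\,dz=-\int_\D\psi\Phi^+\beta^*\Pi y\,d\alpha.
\]
Using $\|\Phi^+\|\le1/\eta$ and the Cauchy--Schwarz inequality, we get
\[
\|f\|_2^2\le\eta^{-1}\|f\|_2\|r\|_2+\eta^{-1}\Bigl(\nu(\D)\int_\D q\|\psi\|^2d\alpha\Bigr)^{1/2}.
\]
By \eqref{major}, the last integral is at most $\Lambda\int_\D\|a\psi\|^2d\alpha$. Let $a_j$ be the Taylor coefficients of $a$. The Cauchy--Schwarz inequality gives Carleman's inequality
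\[
\int_\D\|a\psi\|^2d\alpha=\sum_{l\ge0}\frac1{l+1}\Bigl\|\sum_{j=0}^la_jx_{l-j}^*\Bigr\|^2\le\|a\|_2^2\|f\|_2^2.
\]
Letting $\epsilon\to0$ proves $\|f\|_2\le\Gamma_0\|r\|_2$.

\medskip\noindent\emph{Step 3: the two values of $\Gamma$.}
Clearly $\Lambda\le e^{U_{\max}}$. With $\nu(\D)\le\eta^{-2}$ this gives $1/\eta\le\Gamma_0\le2\eta^{-2}e^{U_{\max}/2}$, which settles the first value.

For the second value put $\tau=n\eta^2/4\le1$. Then $\Gamma^2=8n\eta^{-2}e^n\tau^{1-n}\ge\eta^{-2}$. If $n=1$, then $\Omega$ is a scalar and $Fx_j-Gx_{j+1}=\Phi(\Omega)x_j$, so \eqref{traj} follows from \eqref{eta}.

Let $n\ge2$ and $\omega(t)=\max(t,\tau)^{-n}$. Then $1\le\int_0^1\omega\,dt\le2\tau^{1-n}$. Split the potential as
\[
U(z)=\int\log^+\frac\tau{|b_w(z)|^2}\,d\nu(w)+\frac1n\int\log\omega(|b_w(z)|^2)\,d\nu(w).
\]
For $0<t\le1$, the set $\{w\in\D:|b_w(z)|^2<t\}$ is a disc of radius $\sqrt t\,(1-|z|^2)/(1-t|z|^2)\le\sqrt t$. Since $\|\beta\|^2\le4\eta^{-2}$, the first integral is at most $4\eta^{-2}\int_0^\infty\tau e^{-s}ds=n$. Since $\nu(\D)\le n$, Jensen's inequality applied to the second gives
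\begin{equation}\label{jensen}
e^{U(z)}\le e^n\Bigl(1-\frac{\nu(\D)}n+\frac1n\int\omega(|b_w(z)|^2)\,d\nu(w)\Bigr).
\end{equation}
For fixed $w$ and holomorphic $h$ we claim that
\[
\int_\D\omega(|b_w|^2)\|h\|^2d\alpha\le\int_0^1\omega\,dt\int_\D\|h\|^2d\alpha.
\]
Replacing $h$ by $(h\circ b_w^{-1})(b_w^{-1})'$ reduces the claim to $w=0$. There it is Chebyshev's integral inequality, because $\omega$ is nonincreasing and the mean of $\|h\|^2$ over $|z|^2=t$ is nondecreasing in $t$.

Integrating \eqref{jensen} against $\|h\|^2$ now gives $\Lambda\le2e^n\tau^{1-n}$. By \eqref{gamma0}, $\Gamma_0^2\le4\eta^{-2}\cdot2ne^n\tau^{1-n}=\Gamma^2$.

\subsection{Proof of Proposition \ref{prop:point}}\label{app:point}

Put $K=\Gamma^2\min(10\eta^{-2},50n^2)$. For $X_1,X_2\in\mathbb S^n_+$ let
\[
\Xi=FX_1F^T-GX_1G^T+\hat EX_2\hat E^T,
\]
and let $\Xi_+$ be its positive part. We first show that
\begin{equation}\label{cert}
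\tr X_1+\tr X_2\le K\tr\Xi_+.
\end{equation}

\medskip\noindent\emph{Step 1: factorization.}
Write $X_1=HH^T$, $X_2=JJ^T$ and $\Xi_+=RR^T$, where $H$ has full column rank. If $X_1=0$, the terms involving $H$ below are absent. Put $\epsilon=\|R\|_F$. We have $(FH,\hat EJ)(FH,\hat EJ)^T\preceq(GH,R)(GH,R)^T$. By Douglas' lemma \cite{D66}, $YY^T\preceq Y'Y'^T$ implies that $Y$ is $Y'$ times a contraction. Hence
\begin{equation}\label{douglas}
FH=GH\Omega+RQ,\qquad\hat EJ=GHS+RQ',\qquad\left\|\begin{pmatrix}\Omega&S\\Q&Q'\end{pmatrix}\right\|\le1.
\end{equation}
If $\Omega\xi=z\xi$ with $|z|=1$, then $Q\xi=0$. So $\Phi(z)H\xi=0$, and $\xi=0$. Thus $\Omega$ has spectral radius less than one, and \eqref{traj} gives
\begin{equation}\label{orbit}
\sum_j\|H\Omega^j\xi\|^2\le\Gamma^2\sum_j\|RQ\Omega^j\xi\|^2\qquad\mbox{for all }\xi.
\end{equation}
Sum \eqref{orbit} over the columns $\xi$ of $(I-\Omega\Omega^T)^{1/2}$. Since $\sum_j\Omega^j(I-\Omega\Omega^T)(\Omega^T)^j=I$, we obtain
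\[
\|H\|_F\le\Gamma\|RQ\|_F\le\Gamma\epsilon.
\]

\medskip\noindent\emph{Step 2: two bounds on $J$.}
Inequality \eqref{eta} at $z=1$ says that $\|\hat Ex\|\ge\eta\|x\|$. So \eqref{douglas} gives $\|J\|_F\le(2\Gamma+1)\epsilon/\eta\le3\Gamma\epsilon/\eta$.

For the second bound, note that $Q^TQ\preceq I-\Omega^T\Omega$ and $SS^T\preceq I-\Omega\Omega^T$. Telescoping, and summing \eqref{orbit} over an orthonormal basis, we get
\[
\sum_j\|\Omega^jS\|_F^2\le n,\qquad\sum_j\|RQ\Omega^j\|_F^2\le n\epsilon^2,\qquad\sum_j\|H\Omega^j\|_F^2\le n\Gamma^2\epsilon^2.
\]
For any matrix $L$, the splitting $\Omega^j=\Omega^{\lceil j/2\rceil}\Omega^{\lfloor j/2\rfloor}$ and the Cauchy--Schwarz inequality give
\[
\sum_j\|L\Omega^jS\|_F\le2\sqrt n\Bigl(\sum_j\|L\Omega^j\|_F^2\Bigr)^{1/2}.
\]
Hence $Y_1=\sum_jH\Omega^jS$ and $Y_2=\sum_jRQ\Omega^jS$ satisfy $\|Y_1\|_F\le2n\Gamma\epsilon$ and $\|Y_2\|_F\le2n\epsilon$. By \eqref{douglas} and telescoping, $2\hat EY_1=(F-G)Y_1=Y_2-GHS$. Thus $\hat E(J+2Y_1)=RQ'+Y_2$, and
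\[
\|J\|_F\le4n\Gamma\epsilon+(1+2n)\epsilon/\eta\le7n\Gamma\epsilon.
\]
The bounds on $H$ and $J$ prove \eqref{cert}.

\medskip\noindent\emph{Step 3: the dual solution.}
We have $\tr\Xi_+=\max\{V\bullet\Xi:0\preceq V\preceq I\}$. Apply the minimax theorem to $V\bullet\Xi$, with $(X_1,X_2)$ ranging over the positive semidefinite pairs of total trace one. By \eqref{cert}, after scaling by $K$ we obtain a matrix $V$ with
\[
0\preceq V\preceq KI,\qquad F^TVF-G^TVG\succeq I,\qquad\hat E^TV\hat E\succeq I.
\]
Put $P_0=NVN^T$ and $P=P_0+\Diag(0,2KI_{p_1})$. Then $PE=P_0E$, so \eqref{lyap} holds with
\[
W=\He(\hat A^TV\hat E)=\tfrac12(F^TVF-G^TVG),\qquad\tfrac12I\preceq W\preceq2KI.
\]
For $x\in\R^n$ and $y\in\R^{p_1}$,
\[
\|x\|^2\le\|P_0^{1/2}(x,0)\|^2\le2\|P_0^{1/2}(x,y)\|^2+2K\|y\|^2.
\]
Since $K\ge1$, it follows that $\frac12I\preceq P\preceq3KI$. Therefore $\kappa(M)\le6K$.

\subsection{Proof of Theorem \ref{thm:real}}\label{app:real}

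Here $\delta=\dist_\R(M)$. Since $\delta>0$, also $\dist(M)>0$, so \eqref{instance} is available. It suffices to show that $\eta=\delta^3/84$ is admissible and that $U_{\max}\le128\pi^2/\delta^2$.

For real $\lambda\le0$, singular vectors of $M-\lambda E$ can be chosen real. So its smallest singular value is at least $\delta$, and in particular $\delta\le1$. As in \eqref{elim}, we get $\|\Phi(t)x\|\ge\delta\|x\|/2$ for $t\in[-1,1]$. Hence, for $z\in\overline\D$ with $|\im z|\le\delta/8$, we have $\|\Phi(z)x\|\ge\delta\|x\|/4$ and $\|\beta(z)\|\le8/\delta$.

Now let $|\im z|>\delta/8$, $x\in\C^n$ and $y=\Phi(z)x$. Choose $v=(x,u)$ so that $r=(M-\lambda E)v$ has norm $\|y\|/|1-z|$. After multiplying $v$ by a unimodular number, we may assume $v^Tv\ge0$. This means that $\re v\perp\im v$ and $\|\im v\|\le\|\re v\|$. If $\im v\ne0$, the real matrix
\[
\Delta=-\frac{(\re r)(\re v)^T}{\|\re v\|^2}-\frac{(\im r)(\im v)^T}{\|\im v\|^2}
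\]
satisfies $(M+\Delta-\lambda E)v=0$ and $\|\Delta\|\le\|r\|/\|\im v\|$. In all cases, therefore,
\[
\|\im x\|\le\frac{\|y\|}{\delta|1-z|}\le\frac{8\|y\|}{\delta^2}.
\]
From $\re y=\Phi(\re z)\re x+(\im z)G\im x$ we get $\|\re x\|\le34\|y\|/\delta^3$. Thus $\|x\|\le42\|y\|/\delta^3$. Together with the bound near the real axis, this shows that $\delta^3/84$ is admissible.

Since $F$ and $G$ are real, $(z-\bar z)G\bar x=\bar y-\Phi(z)\bar x$. Applying $\Pi(z)$ gives $\|\Pi G\bar x\|\le4\|y\|/\delta$. Hence
\[
\|\beta y\|=\|\Pi Gx\|\le\frac{4\|y\|}\delta+4\|\im x\|\le\frac{12\|y\|}{\delta|1-z|}.
\]
As $\beta$ vanishes on the orthogonal complement of the range of $\Phi$, we conclude that $\|\beta(z)\|\le16/(\delta|1-z|)$ throughout $\D$.

Finally, $\vartheta(z)=\arg(1-z)$ satisfies $|\vartheta|<\pi/2$ and $\partial\db\vartheta^2=1/(2|1-z|^2)$ on $\D$. So $U+512\delta^{-2}\vartheta^2$ is subharmonic, and its upper limit at the boundary is at most $128\pi^2/\delta^2$. The maximum principle gives the bound on $U_{\max}$.

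\subsection{Proof of Lemma \ref{lem:weight}}\label{app:weight}

(i) If $p^\sharp(w)=w^np(1/w)$, then $|x_p(1/w)|=|x_{p^\sharp}(w)|$. By invariance under inversion we may thus assume $|\lambda|\le1$. Fix $a\in(0,1)$ and let $B=\{w:|w-\lambda|\le a\}$.

Since $\partial\db(\varphi-\log\rho^2)=\rho^4\mathbf 1_{\C_-}\le1$, the function $|x_p|^2e^{n|w-\lambda|^2}$ has a subharmonic logarithm. Its mean over the circle $|w-\lambda|^2=t$ is therefore nondecreasing in $t$. Chebyshev's integral inequality for the measure $e^{-nt}dt$ on $[0,a^2]$ gives
\[
\int_B|w-\lambda|^2|x_p|^2d\alpha\ge t_n\int_B|x_p|^2d\alpha,\qquad t_n=\frac{\int_0^{a^2}te^{-nt}dt}{\int_0^{a^2}e^{-nt}dt},
\]
and $nt_n\to1$. On $B$ we have $(1+a)^{-1}\le\rho\le1$. Outside $B$ we have $\chi(w,\lambda)\ge a/(1+a)$, because $\max(1,|w|)\le1+|w-\lambda|$. Hence
\[
\theta_n^2\ge\min\bigl((1+a)^{-6}t_n,\ a^2(1+a)^{-2}\bigr).
\]
Multiply by $n$, let $n\to\infty$, and then let $a\to0$.

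(ii) Choose $\lambda_j\in\C_-$ whose empirical measures converge weakly to $\mu$. Almost every sequence of independent samples from $\mu$ has this property. Put $\varphi_n(w)=\frac1n\sum_{j\le n}\log\chi(w,\lambda_j)^2$. Then
\[
|x_{q_n}(w)|^2=e^{n(\varphi_n(w)-\varphi(w))},\qquad|x_{\tilde q_n}(w)|^2=e^{n(\varphi_n(-\bar w)-\varphi(w))}.
\]
For $\epsilon>0$ the kernel $\log(\chi^2+\epsilon)$ is continuous on the product of two spheres. So its empirical averages converge to $\int\log(\chi(w,\lambda)^2+\epsilon)\,d\mu(\lambda)$, uniformly in $w$. By Dini's theorem, these limits decrease uniformly to $\varphi$ as $\epsilon\to0$. Hence $\limsup_n\sup_w(\varphi_n-\varphi)\le0$, and $\limsup_n\frac1n\log\|x_{q_n}\|^2\le0$.

Let $B'$ be a small closed disc centered at $-1$. The kernel $\log\chi(-\bar w,\lambda)^2$ is continuous on the compact set $B'\times(\Cm\cup\{\infty\})$. So $\varphi_n(-\bar w)-\varphi(w)\to\mathcal G(w)$ uniformly on $B'$. Consequently $\liminf_n\frac1n\log\|x_{\tilde q_n}\|^2\ge\min_{B'}\mathcal G$. As $B'$ shrinks, the right-hand side tends to $\mathcal G(-1)=c_*$.

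\end{document}
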